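# Scholtes relaxation for pessimistic bilevel optimization with non-unique and discontinuous follower responses

Claude

*Autonomous unpublished manuscript*

**Abstract.** The pessimistic model of bilevel optimization is meant for followers with several optimal solutions. Benchouk, Jolaoso, Nachi and Zemkoho proved that limits of stationary points of its Scholtes relaxation are C-stationary. We show that their qualification conditions force the follower's solution to be unique, and we prove a convergence theorem without this restriction. It contains theirs and shows that their set-convergence hypothesis is redundant. It allows inexact stationarity, several worst-case responses, and jumps of the pessimistic value function. For a polyhedral leader's set, it covers all linear and convex quadratic followers with fixed matrices, affinely parametrized costs, smooth right-hand sides, a Slater point and bounded solution sets. The underlying multiplier estimate also shows that, on a compact leader's set, the relaxed epigraphs converge at the sharp rate $\sqrt t$, even if the pessimistic infimum is not attained. An example shows that C-stationarity of the limit can fail for a follower with a Lipschitz solution map and a uniform error bound for its KKT system.

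## 1 Introduction

This paper concerns the problem
$$
\min_{x\in X}\ \varphi_p(x):=\sup_{y\in S(x)}F(x,y), \tag{P$_p$}
$$
in which a leader guards against the least favourable optimal answer of a follower. Here
$$
X:=\{x\in\mathbb R^n\mid G(x)\le0\},\qquad K(x):=\{y\in\mathbb R^m\mid g(x,y)\le 0\},\qquad S(x):=\operatorname*{argmin}_{y\in K(x)}f(x,y),
$$
and $g$ has $q$ components. Throughout, $F$ and $G$ are $C^1$, $f$ and $g$ are $C^2$, and $f(x,\cdot)$ and $g_i(x,\cdot)$ are convex for all $x$. For each $x\in X$, the set $S(x)$ is nonempty and $K(x)$ has a Slater point.

Put $\mathcal L(x,y,u):=\nabla_yf(x,y)+\nabla_yg(x,y)^\top u$. For $t\ge0$, let
$$
\mathcal D^t(x):=\{(y,u)\mid \mathcal L(x,y,u)=0,\ u\ge0,\ g(x,y)\le0,\ -u_ig_i(x,y)\le t\ \ (i=1,\dots,q)\},
$$
and consider
$$
\min_{x\in X}\ \psi_p^t(x):=\sup_{(y,u)\in\mathcal D^t(x)}F(x,y). \tag{KKT$_t$}
$$
We write $\mathcal S_p^t(x)$ for the set of inner maximizers and omit the superscript when $t=0$. Then $\psi_p=\varphi_p$ on $X$. Adapting the relaxation of Scholtes [19], Benchouk, Jolaoso, Nachi and Zemkoho [1] proposed the following scheme.

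> **Algorithm 1.** Fix a sequence $t_k\downarrow0$. For each $k$, compute a global solution, a local solution or a stationary point $x^k$ of (KKT$_{t_k}$).

Their main result [1, Theorem 4.3] states that a limit $\bar x$ of stationary points is C-stationary. It assumes that $\bar x$ is upper-level regular, that $\mathcal S_p(\bar x)$ is nonempty and compact, and that two qualification conditions $(A_1^m)$, $(A_2^m)$ hold on this set. It also assumes
$$
\sup\{d((y,u),\mathcal S_p(\bar x))\mid (y,u)\in\mathcal S_p^{t_k}(x^k)\}\to0. \tag{1.1}
$$
Proposition 4.1 below shows that the two qualification conditions make $S$ single-valued near $\bar x$. The theorem therefore applies only where the optimistic and pessimistic problems coincide.

The closest later result is [2, Theorem 4.4]. It treats four further relaxations, but keeps (1.1) and the same or stronger qualification conditions. Other recent work uses different methods. Stein and Zemkoho [20] give a single-level reformulation for concave $F(x,\cdot)$. Parra and Salas [14] and Cao et al. [4] prove convergence of global solutions of their approximations when $\varphi_p$ is lower semicontinuous. Yang, Jiang and Yue [21] obtain Clarke stationarity for a randomized penalty method with non-unique responses. They assume a fixed lower-level feasible set, definable data and a locally Lipschitz $\varphi_p$. Unattained infima are studied by Lignola and Morgan [13]. For ordinary programs with complementarity constraints, the standard convergence theorem is in [11], weak qualification conditions are developed in [3], and $\sqrt t$ estimates under second-order conditions appear in [16].

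The contributions of this paper are the following.

1. We prove convergence to C-stationary points without uniqueness, without (1.1) and without continuity of $\varphi_p$ (Theorem 4.1). This strictly generalizes [1, Theorem 4.3].
2. We verify the qualification condition of that theorem from the problem data (Proposition 2.1). The class covered includes degenerate linear and quadratic followers.
3. We show that the stationarity concepts used are necessary optimality conditions, with no inner semicontinuity assumption (Theorem 4.2).
4. We prove that the epigraphs converge at the rate $\sqrt t$. We also show that $\sqrt t$ is the threshold for the radius of local optimality that guarantees stationarity of the value function itself (Section 3).

Section 2 contains the multiplier estimate on which the rest depends. Section 3 applies it to global and local solutions, and Section 4 to stationary points. Section 5 concludes, and two technical verifications are placed in the appendices.

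## 2 Basic tools and preliminary analysis

A point $x\in X$ is *upper-level regular* if the gradients of the active $G_l$ are positively linearly independent. We use two consequences of the standing assumptions repeatedly. First, $\nabla_y\mathcal L$ is symmetric positive semidefinite when $u\ge0$. Second, by Slater's condition, the active gradients $\nabla_yg_i(x,y)$ are positively linearly independent at each $y\in K(x)$.

Let $\underline\psi_p$ be the lower semicontinuous hull of the function that equals $\psi_p$ on $X$ and $+\infty$ elsewhere. The symbols $\partial$ and $\partial^C$ denote the limiting and Clarke subdifferentials, and $N_X$ is the limiting normal cone [18].

**Lemma 2.1.** *Let $\bar x\in X$ and let $S(\bar x)$ be bounded. There is a neighbourhood $U$ of $\bar x$ on which Slater's condition holds and such that the sets $\mathcal D^t(x)$, $(x,t)\in U\times[0,1]$, are nonempty and uniformly bounded. Consequently, $(x,t)\mapsto\psi_p^t(x)$ is upper semicontinuous there, and $\psi_p^t(x)\downarrow\psi_p(x)$ as $t\downarrow0$.*

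*Proof.* Choose $\hat y$, $\sigma>0$ and a bounded neighbourhood $U$ with $g_i(x,\hat y)\le-\sigma$ for all $i$ and all $x\in U$. If $(y,u)\in\mathcal D^t(x)$ with $t\le1$, then $y$ minimizes $f(x,\cdot)+u^\top g(x,\cdot)$. Hence
$$
f(x,y)-q\le f(x,\hat y)-\sigma\|u\|_1. \tag{2.1}
$$
So $y$ lies in the closed convex set $Y(x):=\{y\in K(x)\mid f(x,y)\le f(x,\hat y)+q\}$.

Suppose $x^k\to\bar x$, $y^k\in Y(x^k)$ and $\|y^k\|\to\infty$. Then the segments $[\hat y,y^k]$ accumulate to a ray in $Y(\bar x)$. Its direction is a recession direction of both $K(\bar x)$ and $f(\bar x,\cdot)$, and hence of $S(\bar x)$. This is impossible.

After shrinking $U$, the sets $Y(x)$ are therefore uniformly bounded, and (2.1) bounds $u$. Minimizing $f(x,\cdot)$ over $Y(x)$ and using Slater's condition gives $\mathcal D(x)\ne\emptyset$. The last assertions hold because $\mathcal D^t(x)$ has a closed graph in $(x,t)$ and increases with $t$. ∎

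Consider a $C^1$ system $h(z)=0$, $c(z)\ge0$ with solution set $Z$, and a point $\bar z$ with $h(\bar z)=0$ and $c(\bar z)=0$. The system has an *error bound* at $\bar z$ if, for some $\kappa$ and all $z$ near $\bar z$,
$$
d(z,Z)\le\kappa\Big(\|h(z)\|+\sum_a\max\{0,-c_a(z)\}\Big).
$$
The following facts are classical; compare [10, 12, 17].

**Lemma 2.2.**

(i) *Suppose that every solution of $\nabla h(\bar z)^\top\beta+\nabla c(\bar z)^\top\omega=0$, $\omega\ge0$, vanishes in all components that belong to nonaffine functions. Then the system has an error bound at $\bar z$.*

(ii) *Suppose that the error bound holds, and let $z$ be near $\bar z$ with $h(z)=0$ and $c(z)=0$. Then every vector $v=\nabla h(z)^\top\beta+\nabla c(z)^\top\omega$ with $\omega\ge0$ has such a representation with $\|\beta\|\le\kappa\|v\|$ and $0\le\omega_a\le\kappa\|v\|$.*

*Proof.* (i) Let $P$ be the polyhedron defined by the affine constraints. The hypothesis is the dual form of Robinson's regularity condition for the other constraints relative to $P$. His stability theorem [17] gives the error bound for $z\in P$ near $\bar z$. For general $z$, project onto $P$ and use Hoffman's bound [10] and local Lipschitz continuity.

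(ii) For $z'\in Z$ we have $v^\top(z'-z)\ge-o(\|z'-z\|)$. Apply this to a nearest point $z'\in Z$ of $z+sd$, use the error bound at $z+sd$, and let $s\downarrow0$. This gives
$$
v^\top d+\kappa\|v\|\Big(\|\nabla h(z)d\|+\sum_a\max\{0,-\nabla c_a(z)^\top d\}\Big)\ge0\quad\text{for all }d.
$$
The left side is convex and is minimized at $d=0$. Its optimality condition is the required representation. ∎

A minimizer of a maximum usually balances several maximizers. We therefore work with the *tuples* in
$$
\mathcal Z_r^t:=\{z=(x,y^1,u^1,\dots,y^r,u^r)\mid x\in X,\ (y^j,u^j)\in\mathcal D^t(x)\text{ for all }j\},
$$
and call the pairs $(y^j,u^j)$ *responses*. A superscript $j$ on $F$, $g$ or $\mathcal L$ means evaluation at $(x,y^j,u^j)$. Given $\alpha$, $\beta=(\beta^j)$ and $\gamma=(\gamma^j)$, put $\rho^j:=\nabla_yg^j\beta^j$. Define $W(z;\alpha,\beta,\gamma)=(W_0,\dots,W_r)$ by
$$
W_0:=\nabla G^\top\alpha+\sum_j\big[(\nabla_x\mathcal L^j)^\top\beta^j+(\nabla_xg^j)^\top\gamma^j\big],\qquad
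W_j:=\nabla_y\mathcal L^j\beta^j+(\nabla_yg^j)^\top\gamma^j .
$$
Then
$$
(\beta^j)^\top W_j=(\beta^j)^\top\nabla_y\mathcal L^j\beta^j+\sum_i\gamma_i^j\rho_i^j. \tag{2.2}
$$

For $t>0$, a *relaxed multiplier* at $z\in\mathcal Z_r^t$ is a vector $(\alpha,\beta,\gamma,\mu,\delta)$ with $\alpha\ge0$, $\alpha^\top G(x)=0$ and, for all $i$ and $j$,
$$
\rho_i^j+\mu_i^j+\delta_i^jg_i^j=0,\qquad \gamma_i^j,\mu_i^j,\delta_i^j\ge0,\qquad \gamma_i^jg_i^j=\mu_i^ju_i^j=\delta_i^j(u_i^jg_i^j+t)=0. \tag{2.3}
$$
Set $\tilde\gamma_i^j:=\delta_i^ju_i^j-\gamma_i^j$. Suppressing $j$, each index $i$ is of one of two types:
$$
\begin{aligned}
(+)\quad&\delta_i>0,\quad u_i>0>g_i,\quad u_i|g_i|=t,\quad \tilde\gamma_i=\delta_iu_i>0,\quad \rho_i=\delta_i|g_i|>0;\\
(-)\quad&\delta_i=0,\quad \tilde\gamma_i\le0,\quad \rho_i\le0,\quad \tilde\gamma_ig_i=\rho_iu_i=0.
\end{aligned} \tag{2.4}
$$

At $\bar z\in\mathcal Z_r^0$, we use the index sets
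$$
\eta^j:=\{i\mid g_i^j<0\},\qquad \theta^j:=\{i\mid \bar u_i^j=g_i^j=0\},\qquad \nu^j:=\{i\mid\bar u_i^j>0\}.
$$
A *C-multiplier* at $\bar z$ is a vector $(\alpha,\beta,\gamma)$ with $\alpha\ge0$, $\alpha^\top G(\bar x)=0$ and
$$
\rho_i^j=0\ \ (i\in\nu^j),\qquad\gamma_i^j=0\ \ (i\in\eta^j),\qquad\gamma_i^j\rho_i^j\ge0\ \ (i\in\theta^j). \tag{2.5}
$$
Call $\gamma^j\in\mathbb R^q$ *admissible* if it vanishes on $\eta^j$ and every neighbourhood of $(\bar x,\bar y^j)$ contains a point where the vectors $\gamma_i^j\nabla_yg_i$ with $\gamma_i^j\ne0$ are positively linearly independent. Multiplying entries by nonnegative numbers preserves admissibility.

**Definition 2.1.** A *signed subsystem* at $\bar z\in\mathcal Z_r^0$ is a system in $z$ of the form
$$
G_l(x)\ge0\ \ (l\in I^0),\qquad \mathcal L^j=0,\qquad s_i^jg_i^j\ge0\ \ (i\in I^j),\qquad -s_i^ju_i^j\ge0\ \ (i\in J^j),
$$
for $j=1,\dots,r$. Here $I^0\subset\{l\mid G_l(\bar x)=0\}$, $I^j\subset\theta^j\cup\nu^j$, $J^j\subset\theta^j\cup\eta^j$ and $s^j\in\{-1,1\}^q$. The subsystem is *admissible* if, for each $j$, the vector equal to $s^j$ on $I^j$ and to $0$ elsewhere is admissible.

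Condition **(Q)** holds at $\bar z$ if every admissible signed subsystem has an error bound at $\bar z$.

The reversed sign of $G_l$ is intended: the leader minimizes, whereas the inner problem maximizes. Condition (Q) allows unbounded multiplier sets. The regrouping of multipliers in the next proof follows [1, 11], but their normalization argument needs two additional steps, namely Step 3 and the replacement in Step 4.

**Theorem 2.1.** *Let $0<t_k\to0$, and let $z^k\in\mathcal Z_r^{t_k}$ converge to a tuple $\bar z$ at which (Q) holds. Let $(\alpha^k,\beta^k,\gamma^k,\mu^k,\delta^k)$ be relaxed multipliers at $z^k$ such that $w^k:=W(z^k;\alpha^k,\beta^k,\tilde\gamma^k)$ is bounded.*

(i) *The sequence $\sqrt{t_k}\,\delta^k$ is bounded.*

(ii) *Along a subsequence, $w^k=W(z^k;\hat\alpha^k,\hat\beta^k,\hat\gamma^k)$, where $(\hat\alpha^k,\hat\beta^k,\hat\gamma^k)$ converges to a C-multiplier at $\bar z$ with admissible $\gamma^1,\dots,\gamma^r$. Moreover, $(\hat\beta^{k,j})^\top w_j^k\ge0$ for $j=1,\dots,r$.*

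*Proof.* The argument applies to every subsequence, so it suffices to prove both claims along some subsequence. We may thus assume that the supports of $\alpha^k,\gamma^k,\mu^k,\delta^k$ do not depend on $k$. Let $s_i^j=\pm1$ according to the type in (2.4), and put
$$
I^0:=\operatorname{supp}\alpha^k,\qquad I^j:=\operatorname{supp}\tilde\gamma^{k,j}\setminus\eta^j,\qquad J^j:=\operatorname{supp}\rho^{k,j}\setminus\nu^j.
$$
These choices define a signed subsystem at $\bar z$.

*Step 1: the subsystem is admissible.* Suppose that $\sum_{i\in I^j}\tau_is_i^j\nabla_yg_i(x^k,y^{k,j})=0$ with $\tau\ge0$. Multiplying by $\beta^{k,j}$ gives $\sum_i\tau_is_i^j\rho_i^{k,j}=0$. By (2.4), every term is nonnegative, and $\tau_i=0$ for indices of type $(+)$. The other indices in $I^j$ are active at $(x^k,y^{k,j})$, so Slater's condition gives $\tau=0$.

Deleting inequalities preserves admissibility. By (Q), every system obtained in this way has an error bound.

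*Step 2: separating the violated constraints.* Write the subsystem as $h=0$, $c_a\ge0$ $(a\in\mathcal A)$, where $h=(\mathcal L^j)_j$. Let $\omega_a^k>0$ be the associated number $\alpha_l^k$, $|\tilde\gamma_i^{k,j}|$ or $|\rho_i^{k,j}|$. Let $\mathcal A_+$ index the inequalities of type $(+)$, and put $\mathcal A_0:=\mathcal A\setminus\mathcal A_+$ and $\Omega_k:=\sum_{a\in\mathcal A_+}\omega_a^k$. By (2.4),
$$
h(z^k)=0,\qquad c_a(z^k)=0\ \ (a\in\mathcal A_0),\qquad c_a(z^k)<0\ \ (a\in\mathcal A_+). \tag{2.6}
$$
The gradient of $(\beta^j)^\top\mathcal L^j$ with respect to $u^j$ is $\rho^j$. Taking gradients with respect to all of $z$, with the $u$-variables listed last, we obtain
$$
(w^k,0)=\nabla h(z^k)^\top\beta^k+\sum_{a\in\mathcal A}\omega_a^k\nabla c_a(z^k)+e^k, \tag{2.7}
$$
where
$$
e^k:=\sum_j\Big(\sum_{i\in\eta^j}\tilde\gamma_i^{k,j}\nabla_z g_i^j(z^k)-\sum_{i\in\nu^j}\rho_i^{k,j}\nabla_z u_i^j\Big).
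$$
For large $k$, only indices of type $(+)$ contribute to $e^k$. If such an index lies in $\eta^j$, then it lies in $J^j$, and $\tilde\gamma_i/\rho_i=u_i/|g_i|\to0$. If it lies in $\nu^j$, then it lies in $I^j$, and $\rho_i/\tilde\gamma_i=|g_i|/u_i\to0$. Thus every coefficient in $e^k$ is bounded by $o(1)\,\Omega_k$.

*Step 3: null combinations do not involve $\mathcal A_+$.* Let $\Phi:=\beta^\top h+\sum_a\omega_ac_a$ with $\omega\ge0$, and suppose $\nabla\Phi(\bar z)=0$. We claim that $\mathcal B:=\{a\in\mathcal A_+\mid\omega_a>0\}$ is empty.

Otherwise, $\sigma_k:=\sum_{a\in\mathcal B}|c_a(z^k)|$ is positive and tends to $0$. Consider the subsystem whose inequalities are indexed by $\mathcal A_0\cup\mathcal B$. Its error bound and (2.6) provide solutions $\hat z^k$ with $\|\hat z^k-z^k\|\le\kappa\sigma_k$. Then $\Phi(\hat z^k)\ge0$, and so
$$
\Phi(\hat z^k)-\Phi(z^k)\ge\sigma_k\min_{a\in\mathcal B}\omega_a .
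$$
By the mean value theorem and $\nabla\Phi(\bar z)=0$, the left side is $o(\sigma_k)$. This contradiction proves the claim.

*Step 4: replacing the remaining multipliers.* By (2.7),
$$
\nabla h(z^k)^\top\beta^k+\sum_{a\in\mathcal A_0}\omega_a^k\nabla c_a(z^k)=O(1+\Omega_k).
$$
Apply Lemma 2.2(ii) at $z^k$ to the subsystem with inequalities $\mathcal A_0$. It replaces $\beta^k$ and $\omega_a^k$ $(a\in\mathcal A_0)$ by $\hat\beta^k$ and $\hat\omega_a^k\ge0$ of size $O(1+\Omega_k)$, and (2.7) remains valid.

If $\Omega_k\to\infty$ along a subsequence, then dividing the new identity by $\Omega_k$ and passing to a further subsequence contradicts Step 3. So $\Omega_k$ is bounded. All coefficients in the new identity are then bounded, and those in $e^k$ tend to $0$. For indices of type $(+)$ we have $t_k\delta_i^2=\tilde\gamma_i\rho_i$, which proves (i).

Let $\hat\alpha_l^k$, $\hat\gamma_i^{k,j}$ and $\hat\rho_i^{k,j}$ be the coefficients of $\nabla G_l$, $\nabla g_i^j$ and $-\nabla u_i^j$ in the new identity, including those in $e^k$. Its $u$-components say that $\hat\rho^{k,j}=\nabla_yg^j\hat\beta^{k,j}$. Its other components give the representation of $w^k$ in (ii).

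Both $s_i^j\hat\gamma_i^{k,j}$ and $s_i^j\hat\rho_i^{k,j}$ are nonnegative, so (2.2) yields $(\hat\beta^{k,j})^\top w^k_j\ge0$. Pass to a convergent subsequence. These signs and the vanishing of the coefficients of $e^k$ give (2.5). The limit $\alpha$ is nonnegative and supported in $I^0$. The limit $\gamma^j$ is supported in $I^j$ and has the signs $s^j$ on its support, so it is admissible. ∎

We now give conditions on the data that imply (Q). After an invertible linear change of $y$, which affects none of our conditions, write $y=(y_N,y_L)$ with
$$
f(x,y)=f_0(x,y_N)+\pi(x)^\top y_L,\qquad g(x,y)=g_0(x,y_N)+Ay_L .
$$
Either block may be absent, so every follower has this form. We say that **(H)** holds at $\bar x\in X$ if the following conditions are met for some such splitting.

- **(H1)** The set $S(\bar x)$ is bounded. For each $y\in S(\bar x)$, every subfamily of the gradients $\nabla_yg_i$ active at $(\bar x,y)$ has constant rank near $(\bar x,y)$.
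- **(H2)** For each $(y,u)\in\mathcal D(\bar x)$, every solution $d$ of
$$
\nabla_y\mathcal L\,d=0,\qquad \nabla_yg_i^\top d=0\ \text{ whenever }u_i>0 \tag{2.8}
$$
satisfies $d_N=0$.
- **(H3)** Either $\pi$ and $G$ are affine, or $\pi$ is constant and $\bar x$ is upper-level regular.

When $y_L$ is absent, (H1) and (H2) are the constant rank and strong second-order conditions of Ralph and Dempe [15]. The block $y_L$ allows non-unique solutions.

Finally, we say that **(R)** holds at $\bar x\in X$ if:

- $S(\bar x)$ is bounded;
- $G$ is affine or $\bar x$ is upper-level regular;
- for all $(y,u)\in\mathcal D(\bar x)$,
$$
\nabla_y\mathcal L\,d=0,\quad\nabla_yg\,d\le0,\quad u^\top\nabla_yg\,d=0\quad\Longrightarrow\quad d=0. \tag{2.9}
$$

The next two results are proved in Appendix A.

**Lemma 2.3.**

(i) *If $(y,u)\in\mathcal D(x)$ and $y'\in S(x)$, then $d=y'-y$ solves (2.8) at $(x,y,u)$.*

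(ii) *Assume (H1) and (H2) at $\bar x$. If a C-multiplier at a tuple over $\bar x$ has $W_j=0$ and $\gamma^j$ admissible, then $\gamma^j=0$ and $\beta_N^j=0$.*

**Proposition 2.1.**

(i) *Condition (Q) holds at $\bar z$ if zero is the only C-multiplier with $W=0$.*

(ii) *Condition (H) at $\bar x$ implies (R) at $\bar x$. It also implies (Q) at every tuple of $\mathcal Z_r^0$ over $\bar x$, for every $r$.*

(iii) *If (H) holds at $\bar x$ with constant $\pi$, then $\psi_p$ is continuous at $\bar x$ relative to $X$.*

**Example 2.1.** Let $G$ be affine, and let the follower solve
$$
\min_y\ \tfrac12y^\top Qy+(Ex+c_0)^\top y\quad\text{subject to}\quad By\le b(x),
$$
where $Q\succeq0$ and $b$ is any $C^2$ map. Take $y_L$ to be the coordinates along $\ker Q$. The constraint gradients with respect to $y$ are constant, and $Qd=0$ means $d_N=0$. So (H) holds wherever $S(x)$ is bounded. Neither linear independence, strict complementarity nor uniqueness is required.

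## 3 Approximating global and local optimal solutions

We first show that the relaxed value function is locally Lipschitz under (R), although $\psi_p$ may jump.

We use the following theorem of Gauvin and Dubeau [9]. Consider a $C^1$ parametric program whose feasible sets are nonempty and locally uniformly bounded. Suppose the Mangasarian–Fromovitz condition (MFCQ) holds at all its solutions. Then its value function is locally Lipschitz. Its Clarke subdifferential lies in the convex hull of the parameter gradients of the Lagrangian, taken over all solutions and their multipliers.

**Theorem 3.1.** *Let (R) hold at $\bar x$. There are an open neighbourhood $U$ of $\bar x$ and $t_0>0$ such that $\Psi(x,t):=\psi_p^t(x)$ is locally Lipschitz on $U\times(0,t_0)$. There, $\partial^C\Psi(x,t)$ lies in the convex hull of the vectors*
$$
\Big(\nabla_xF+\nabla_x\mathcal L^\top\beta+\nabla_xg^\top\tilde\gamma,\ \sum_i\delta_i\Big),
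$$
*where $(y,u)\in\mathcal S_p^t(x)$, (2.3) holds, and $\nabla_yF+\nabla_y\mathcal L\beta+\nabla_yg^\top\tilde\gamma=0$. The same inclusion, without the last component, holds for $\partial^C\psi_p^t(x)$.*

*Proof.* By Lemma 2.1 and compactness of the unit sphere, (2.9) persists at all $(y,u)\in\mathcal D^t(x)$ for $x$ near $\bar x$ and small $t$. We check the dual form of MFCQ at such points.

Let (2.3) hold with $\nabla_y\mathcal L\beta+\nabla_yg^\top\tilde\gamma=0$. By (2.2) and (2.4), we have $\nabla_y\mathcal L\beta=0$, and no index has type $(+)$. Thus $\delta=0$ and $\nabla_yg^\top\gamma=0$, so $\gamma=0$ by Slater's condition. Moreover, $\nabla_yg\,\beta=-\mu\le0$ and $u^\top\mu=0$. Hence (2.9) gives $\beta=0$, and then $\mu=0$.

Now apply the theorem above, with parameter $(x,t)$ or $x$, to the Lagrangian
$$
F+\beta^\top\mathcal L-\gamma^\top g+\mu^\top u+\sum_i\delta_i(u_ig_i+t).\qquad∎
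$$

**Theorem 3.2.** *Let $X$ be nonempty and compact. Assume (R) on $X$ and (Q) on $\mathcal Z_{n+2}^0$; both hold if (H) holds on $X$. Then there are $C,t_1>0$ such that, for all $x\in X$ and $t\in(0,t_1)$, some $x'\in X$ satisfies*
$$
\|x'-x\|\le C\sqrt t,\qquad\psi_p^t(x')\le\underline\psi_p(x)+C\sqrt t. \tag{3.1}
$$
*Since $\psi_p^t\ge\underline\psi_p$ on $X$, the two epigraphs over $X$ are at Hausdorff distance $O(\sqrt t)$.*

*Proof.* By compactness, Theorem 3.1 holds with one $t_0$ on a neighbourhood of $X$. For $x\in X$, define
$$
e_x(t):=\min_{x'\in X}\Theta(x',t),\qquad\Theta(x',t):=\|x'-x\|+\max\{0,\Psi(x',t)-\psi_p(x)\}.
$$
The function $e_x$ is locally Lipschitz on $(0,t_0)$. By Lemma 2.1, $0\le e_x(t)\le\psi_p^t(x)-\psi_p(x)\to0$ as $t\downarrow0$.

Let $e_x$ be differentiable at $t$, and let $x'$ attain the minimum. We have $\Theta(\cdot,\tau)\ge e_x(\tau)$ on $X$, with equality at $(x',t)$. Hence $(0,e_x'(t))$ is a regular subgradient at $(x',t)$ of $\Theta$ plus the indicator of $X\times\mathbb R$. The sum and maximum rules ([18, Exercise 10.10] and [5, Section 2.3]) give
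$$
(0,e_x'(t))\in(\mathbb B+N_X(x'))\times\{0\}+[0,1]\,\partial^C\Psi(x',t),
$$
where $\mathbb B$ is the closed unit ball. By (R), $N_X(x')$ consists of the vectors $\nabla G(x')^\top\alpha$ with $\alpha\ge0$ and $\alpha^\top G(x')=0$.

Apply Theorem 3.1 and Carathéodory's theorem, and absorb the weights into the multipliers. We obtain a tuple in $\mathcal Z_{n+2}^t$, weights $\lambda_j\ge0$ with sum at most $1$, and a relaxed multiplier such that
$$
\Big\|\sum_j\lambda_j\nabla_xF^j+W_0\Big\|\le1,\qquad\lambda_j\nabla_yF^j+W_j=0,\qquad e_x'(t)=\sum_{i,j}\delta_i^j .
$$
By Lemma 2.1, these tuples and the vectors $W$ are bounded uniformly in $x$ and small $t$.

It follows that $\sqrt t\,e_x'(t)\le C/2$ for all $x\in X$ and almost all $t<t_1$, with suitable $C,t_1>0$. Otherwise, a convergent sequence of such tuples with $t_k\to0$ would contradict Theorem 2.1(i).

Integration gives $e_x(t)\le C\sqrt t$. This is (3.1) with $\psi_p(x)$ in place of $\underline\psi_p(x)$. Apply it to points $x_i\to x$ of $X$ with $\psi_p(x_i)\to\underline\psi_p(x)$. Since $\psi_p^t$ is continuous, any cluster point of the resulting points $x_i'$ satisfies (3.1). ∎

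Theorems 3.1 and 3.2 of [1] are qualitative and assume that $\psi_p$ is lower semicontinuous. The second also requires radii of local optimality that are bounded away from zero. The next result is a quantitative counterpart.

**Corollary 3.1.** *Assume the hypotheses of Theorem 3.2, and let $t_k\downarrow0$.*

(i) *For small $t$, we have $0\le\min_X\psi_p^t-\inf_X\psi_p\le C\sqrt t$. Every cluster point of global solutions of (KKT$_{t_k}$) minimizes $\underline\psi_p$.*

(ii) *Let $x^k\to\bar x$, where $x^k$ minimizes $\psi_p^{t_k}$ on $\{x\in X\mid\|x-x^k\|<\Delta_k\}$ and $\Delta_k/\sqrt{t_k}\to\infty$. If $\psi_p^{t_k}(x^k)\to\underline\psi_p(\bar x)$, then $0\in\partial\underline\psi_p(\bar x)$. This convergence of values is automatic when $\psi_p$ is lower semicontinuous at $\bar x$ relative to $X$.*

*Proof.* Part (i) follows from (3.1) and $\underline\psi_p\le\psi_p\le\psi_p^t$ on $X$. The last sentence of (ii) follows from Lemma 2.1.

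For the rest of (ii), replace $\Delta_k$ by $\min\{\Delta_k,t_k^{1/4}\}$, so that $\Delta_k\to0$. Put $\ell_k:=\psi_p^{t_k}(x^k)$. For large $k$, (3.1) gives $\underline\psi_p\ge\ell_k-C\sqrt{t_k}$ on the closed ball of radius $\Delta_k/2$ about $x^k$. Let $\tilde x^k$ minimize
$$
\underline\psi_p(x)+8C\sqrt{t_k}\,\Delta_k^{-2}\|x-x^k\|^2
$$
over this ball. This function is at most $\ell_k$ at $x^k$ and at least $\ell_k+C\sqrt{t_k}$ on the boundary. So $\tilde x^k$ is interior, and $\underline\psi_p$ has a regular subgradient there of norm at most $8C\sqrt{t_k}/\Delta_k\to0$. Also, $\tilde x^k\to\bar x$ and $|\underline\psi_p(\tilde x^k)-\ell_k|\le C\sqrt{t_k}$. Hence $0\in\partial\underline\psi_p(\bar x)$. ∎

The following two examples show that both occurrences of $\sqrt t$ are sharp.

**Example 3.1.** We use the follower of [1, Example 2.1], namely $f=xy$ and $K=[0,1]$. Take $X=[-\frac14,\frac14]$ and $F=x+(1-2x)y$. By Example 2.1, (H) holds.

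Here $\mathcal L=x-u_1+u_2$. The largest feasible $y$ in $\mathcal D^t(x)$ is therefore $1$ if $x\le t$, and $t/x$ otherwise. Hence, for $t\ge0$,
$$
\psi_p^t(x)=1-x\quad(x\le t),\qquad\psi_p^t(x)=x+t/x-2t\quad(x>t).
$$
The infimum of $\psi_p$ is $0$ and is not attained. For $0<t<1/16$, the relaxed solution is $x=\sqrt t$, with value $2\sqrt t-2t$.

**Example 3.2.** Fix any $M>0$ and put $\epsilon:=\frac12(1-M/\sqrt{M^2+4})>0$. Let $X=[-1,1]$, $K=\mathbb R^2_+$,
$$
f=\tfrac12(y_1-x)^2+\tfrac12(y_2-x)^2,\qquad F=\epsilon x+y_1-y_2.
$$
Again (H) holds. In $\mathcal D^t(x)$, each $y_i$ ranges over $[\max\{x,0\},\frac12(x+\sqrt{x^2+4t})]$. Thus
$$
\psi_p^t(x)=\epsilon x+\tfrac12\big(\sqrt{x^2+4t}-|x|\big).
$$
This function is convex for $x>0$, and its derivative vanishes at $M\sqrt t$. So $x^k=M\sqrt{t_k}$ is optimal within the radius $\Delta_k=M\sqrt{t_k}$. Nevertheless, $x^k\to0$ and $\psi_p'(0)=\epsilon\ne0$. A related failure for penalty iterations is described in [21].

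## 4 Computing C-stationary points with several responses

**Definition 4.1.** Let $t>0$ and $\varepsilon\ge0$. A point $x\in X$ is *$\varepsilon$-stationary* for (KKT$_t$), with responses $(y^j,u^j)\in\mathcal S_p^t(x)$, $j=1,\dots,r$, if there are weights $\lambda_j>0$ summing to $1$ and a relaxed multiplier such that $W=W(z;\alpha,\beta,\tilde\gamma)$ satisfies
$$
\Big\|\sum_j\lambda_j\nabla_xF^j+W_0\Big\|\le\varepsilon,\qquad\|\lambda_j\nabla_yF^j+W_j\|\le\lambda_j\varepsilon\quad(j=1,\dots,r). \tag{4.1}
$$

**Definition 4.2.** A point $\bar x$ is *C-stationary at level $\ell$*, with the responses in $\bar z\in\mathcal Z_r^0$, if $F^j=\ell$ for all $j$ and there are weights $\lambda_j\ge0$ summing to $1$ and a C-multiplier such that
$$
\sum_j\lambda_j\nabla_xF^j+W_0=0,\qquad\lambda_j\nabla_yF^j+W_j=0,\qquad(\nabla_yF^j)^\top\beta^j\le0\quad(j=1,\dots,r). \tag{4.2}
$$
If $\ell=\psi_p(\bar x)$, we call $\bar x$ simply *C-stationary*.

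When $\lambda_j>0$, the inequality in (4.2) follows from the equations by (2.2) and (2.5). It serves only to restrict responses of weight zero. For $r=1$, $\varepsilon=0$ and $\ell=\psi_p(\bar x)$, the two definitions are therefore exactly those of [1]. Pessimistic C-stationarity goes back to [6], and convex combinations of maximizers are standard in minimax theory.

We now state the main result.

**Theorem 4.1.** *Let $t_k\downarrow0$, $\varepsilon_k\to0$ and $x^k\to\bar x$. Suppose that $x^k$ is $\varepsilon_k$-stationary for (KKT$_{t_k}$) with $r$ responses, and let $z^k$ be the corresponding tuple.*

(i) *Let $\bar z$ be a cluster point of $(z^k)$ at which (Q) holds. Then $\bar x$ is C-stationary with the responses in $\bar z$, at a level $\ell$ satisfying*
$$
\underline\psi_p(\bar x)\le\ell\le\psi_p(\bar x).
$$
*The level is the limit of $\psi_p^{t_k}(x^k)$ along the subsequence. It equals $\psi_p(\bar x)$ if (1.1) holds, or if $\psi_p$ is lower semicontinuous at $\bar x$ relative to $X$.*

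(ii) *If (H) holds at $\bar x$, then $(z^k)$ is bounded, and (i) applies to every cluster point.*

(iii) *If (H) holds at $\bar x$ with constant $\pi$, then $\bar x$ is C-stationary with at most $r$ responses, all of positive weight.*

*Proof.* (i) Pass to a subsequence along which $z^k\to\bar z$ and the weights $\lambda^k$ converge to some $\lambda$. Then $\bar z\in\mathcal Z_r^0$. For every $j$,
$$
\psi_p(x^k)\le\psi_p^{t_k}(x^k)=F(x^k,y^{k,j})\to F(\bar x,\bar y^j)\le\psi_p(\bar x).
$$
So the values $F(\bar x,\bar y^j)$ equal one number $\ell$, which satisfies the stated bounds. Lower semicontinuity makes these bounds coincide. Under (1.1), the limiting responses lie in the closed set $\mathcal S_p(\bar x)$, so again $\ell=\psi_p(\bar x)$.

By (4.1), the vectors $w^k=W(z^k;\alpha^k,\beta^k,\tilde\gamma^k)$ are bounded. Theorem 2.1(ii) represents them by multipliers $(\hat\alpha^k,\hat\beta^k,\hat\gamma^k)$ that converge to a C-multiplier. Passing to the limit in (4.1) gives the equations in (4.2).

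Next, take the inner product of $\lambda_j^k\nabla_yF^j+w_j^k$ with $\hat\beta^{k,j}$. Since $(\hat\beta^{k,j})^\top w_j^k\ge0$ and $\lambda_j^k>0$, (4.1) gives
$$
\nabla_yF(x^k,y^{k,j})^\top\hat\beta^{k,j}\le\varepsilon_k\|\hat\beta^{k,j}\|.
$$
Its limit is the inequality in (4.2).

(ii) This follows from Lemma 2.1 and Proposition 2.1(ii).

(iii) Proposition 2.1(iii) gives $\ell=\psi_p(\bar x)$. Suppose $\lambda_j=0$. Then $W_j=0$, and $\gamma^j$ is admissible by Theorem 2.1. Lemma 2.3(ii) gives $\gamma^j=0$ and $\beta_N^j=0$. Since $\pi$ is constant, response $j$ contributes nothing to $W_0$ and can be removed. ∎

To compare this with [1], take $r=1$ and $\alpha=0$. The M-multipliers of [1] are the C-multipliers for which, for each $i\in\theta$, either $\gamma_i\rho_i=0$ or both factors have one prescribed sign. That sign plays no role below. The qualification conditions of [1] require, for all M-multipliers,
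$$
(A_1^m):\ \ W=0\ \Longrightarrow\ (\beta,\gamma)=0,\qquad\qquad(A_2^m):\ \ W_1=0\ \Longrightarrow\ W_0=0 .
$$

**Proposition 4.1.** *Let $\bar x\in X$, and let $(A_1^m)$ and $(A_2^m)$ hold at one point $(\bar y,\bar u)\in\mathcal D(\bar x)$. Then $\mathcal D(\bar x)=\{(\bar y,\bar u)\}$, conditions (H1) and (H2) hold with $y_L$ absent, and $S$ is single-valued near $\bar x$.*

*Proof.* Together, the two conditions say that an M-multiplier with $W_1=0$ is zero. Taking $\beta=0$ shows that the active gradients $\nabla_yg_i$ are linearly independent. Taking $\gamma=0$ shows that (2.8) has only the zero solution.

By Lemma 2.3(i), $S(\bar x)=\{\bar y\}$, and linear independence makes $\bar u$ unique. This gives (H1) and (H2).

By Lemma 2.1, every $(y,u)\in\mathcal D(x)$ is close to $(\bar y,\bar u)$ when $x$ is close to $\bar x$. Positive entries of $\bar u$ stay positive, and full column rank is stable. So (2.8) has only the zero solution at $(x,y,u)$ as well. Lemma 2.3(i) now gives $S(x)=\{y\}$. ∎

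This is in the spirit of the characterization of strong regularity in [7]. Combining it with Theorem 4.1(iii) for $r=1$ gives the following.

**Corollary 4.1.** *Theorem 4.3 of [1] remains true without assumption (1.1), and for $\varepsilon_k$-stationary points with $\varepsilon_k\to0$.*

The next result shows that Definitions 4.1 and 4.2 are necessary optimality conditions. Its counterparts in [1, Theorems 4.1 and 4.2] assume inner semicontinuity of $\mathcal S_p$ and $\mathcal S_p^t$.

**Theorem 4.2.** *Let (R) hold at $\bar x$.*

(i) *For small $t>0$, every local solution of (KKT$_t$) near $\bar x$ is $0$-stationary with $n+1$ responses.*

(ii) *Suppose that (Q) holds at all tuples of $\mathcal Z^0_{n+1}$ over $\bar x$. If $\bar x$ is a local minimizer of $\underline\psi_p$, then it is C-stationary at level $\underline\psi_p(\bar x)$ with $n+1$ responses. In particular, if $\bar x$ is a local solution of (P$_p$), then it is C-stationary.*

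*Proof.* (i) By Theorem 3.1, a local solution $x$ satisfies $0\in\partial^C\psi_p^t(x)+N_X(x)$. Upper-level regularity persists near $\bar x$, so $N_X(x)$ is generated by the active gradients of $G$. Use the subdifferential estimate and Carathéodory's theorem, and absorb the weights into the multipliers. If fewer than $n+1$ weights are positive, repeat a response and split its weight.

(ii) Choose a small closed ball $V$ about $\bar x$ on which $\underline\psi_p\ge\underline\psi_p(\bar x)$. For $t_k\downarrow0$, let $x^k$ minimize $\psi_p^{t_k}+\|\cdot-\bar x\|^2$ on $X\cap V$. By Lemma 2.1, the minimal values decrease to
$$
\inf_{X\cap V}\big(\psi_p+\|\cdot-\bar x\|^2\big)=\underline\psi_p(\bar x).
$$
Since $\psi_p^{t_k}(x^k)\ge\underline\psi_p(\bar x)$, we obtain $x^k\to\bar x$ and $\psi_p^{t_k}(x^k)\to\underline\psi_p(\bar x)$.

Part (i), applied to $F+\|x-\bar x\|^2$, shows that $x^k$ is $2\|x^k-\bar x\|$-stationary for large $k$. The tuples are bounded by Lemma 2.1, so Theorem 4.1(i) applies. Finally, a local solution $\bar x$ of (P$_p$) locally minimizes $\underline\psi_p$ and satisfies $\underline\psi_p(\bar x)=\psi_p(\bar x)$. ∎

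**Example 4.1.** Both extensions of the stationarity concept are needed.

*Several responses.* Let $X=K=[-1,1]$, $f=0$ and $F=(y-x)^2$. Then (H) holds with $\pi=0$, and $\psi_p^t(x)=(1+|x|)^2$ for all $t\ge0$. At the solution $x=0$, the worst responses are $y=\pm1$, and $W_0=0$. With one response, the $x$-equation reads $\mp2=0$. It holds with two responses of equal weight.

*The level.* In Example 3.1, the global solutions $\sqrt{t_k}$ converge to $0$. This point is C-stationary at level $0=\inf_X\psi_p$, with $\bar y=0$, $\beta=-1$ and $\gamma=(1,0)$. At level $\psi_p(0)=1$, every response has $y=1$. Then (4.2) requires both $\sum_j\beta^j=1$ and $\beta^j\le0$ for all $j$. So $\ell$ cannot be replaced by $\psi_p(\bar x)$ in Theorem 4.1(ii).

One might hope to delete $(A_1^m)$ from the theorem of [1], or to replace (Q) by one error bound for the follower's KKT system. The next example rules out both.

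**Example 4.2.** Let $\chi(s)=s$ for $s\ge1$, and $\chi(s)=(3+6s^2-s^4)/8$ on $[0,1]$. Then $\chi(\|\cdot\|)$ is convex and $C^2$. Put $N=100+2\cdot10^6$, $X=[-1,1]$, $K=\mathbb R_+^3\times[2,N]$, and
$$
F=\frac{x}{10}+y_1-(y_4-100)^2,
$$
$$
f=\tfrac12\big[y_1^2+(y_2-x)^2+(y_3-x)^2\big]+\chi\Big(\sqrt{(y_1-y_2+y_3)^2+y_4^2}\Big)-y_4 .
$$
Appendix B verifies the following.

- The map $S$ is Lipschitz, the active constraint gradients are linearly independent, and $\psi_p(x)=x/10$.
- The set $\mathcal S_p(0)$ is a single point, at which $(A_2^m)$ holds. Near it, the KKT system has an error bound that is uniform in $x$.
- Condition (1.1) holds for every sequence $x^k\to0$.
- There are local solutions of (KKT$_t$), and also $0$-stationary points with one response, that converge to $0$.
- The point $0$ is not C-stationary with any number of responses.

## 5 Conclusion and open questions

The Scholtes relaxation produces C-stationary limits for a large class of problems in which pessimism differs from optimism. When the value function jumps, stationarity holds at the level that the relaxed values approach. The same multiplier estimate gives the sharp rate $\sqrt t$ for epigraphs and optimal values.

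We do not claim that (Q) is necessary. It remains open which weaker stationarity property survives for followers such as the one in Example 4.2. It is also open whether Theorem 2.1 has analogues for the other relaxations in [2].

## Appendices

### A. Proofs of Lemma 2.3 and Proposition 2.1

*Proof of Lemma 2.3.* (i) All solutions of a convex program share the same multipliers. Hence $(y+sd,u)\in\mathcal D(x)$ for $s\in[0,1]$. Differentiate at $s=0$ the identities $\mathcal L=0$ and, for $u_i>0$, $g_i=0$.

(ii) By (2.2) and (2.5), $\nabla_y\mathcal L^j\beta^j=0$. So (H2) gives $\beta_N^j=0$, and $W_j=0$ gives $(\nabla_yg^j)^\top\gamma^j=0$.

Suppose $\gamma^j\ne0$. Then the vectors $\gamma_i^j\nabla_yg_i$ with $\gamma_i^j\ne0$ are positively dependent at $(\bar x,\bar y^j)$. Choose a positive dependence of minimal support. The space of all dependences on this support is one-dimensional, since a second dependence would allow the support to be reduced.

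By constant rank, this space remains one-dimensional and varies continuously near $(\bar x,\bar y^j)$. It is therefore spanned by a positive vector throughout a neighbourhood. This contradicts admissibility. ∎

*Proof of Proposition 2.1.* Take an admissible signed subsystem and a null combination of its gradients as in Lemma 2.2(i). Let $\alpha$, $\beta^j$ and $\gamma^j$ be the coefficients of $\nabla G$, $\nabla\mathcal L^j$ and $\nabla g^j$. The $u$-components give $s_i^j\rho_i^j\ge0$ on $J^j$ and $\rho_i^j=0$ elsewhere. So $(\alpha,\beta,\gamma)$ is a C-multiplier with $W=0$ and with admissible $\gamma^j$. Part (i) now follows from Lemma 2.2(i).

(ii) Lemma 2.3(ii) gives $\gamma^j=0$ and $\beta_N^j=0$ for all $j$. The equation $W_0=0$ becomes
$$
\nabla G(\bar x)^\top\alpha+\nabla\pi(\bar x)^\top\sum_j\beta_L^j=0 .
$$
If $G$ is not affine, (H3) forces $\alpha=0$. The remaining coefficients belong to the affine functions $\pi(x)+A^\top u^j$ and $u_i^j$. Thus Lemma 2.2(i) gives (Q).

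For (R), let $d$ satisfy the premise of (2.9). It solves (2.8), so $d_N=0$. Then $Ad_L\le0$ and $\pi(\bar x)^\top d_L=-u^\top Ad_L=0$. Hence $d$ is a recession direction of the bounded set $S(\bar x)$, and $d=0$.

(iii) By Lemma 2.3(i) and (H2), all points of $S(\bar x)$ have the same $y_N$. They therefore have the same value of $\pi^\top y_L$. Fix $\bar y\in S(\bar x)$, let $x^k\to\bar x$ in $X$, and choose $y^k\in S(x^k)$. By Lemma 2.1, $y_N^k\to\bar y_N$ and $\pi^\top y_L^k\to\pi^\top\bar y_L$. Consider the nonempty polyhedra
$$
P_k:=\{y_L\mid Ay_L\le-g_0(x^k,y_N^k),\ \ \pi^\top y_L\le\pi^\top y_L^k\}.
$$
They satisfy $\{y_N^k\}\times P_k\subset S(x^k)$, and $\bar y_L$ violates their inequalities by $o(1)$. Hoffman's constant depends only on $A$ and $\pi$, so $d(\bar y,S(x^k))\to0$. This gives lower semicontinuity of $\psi_p$ at $\bar x$. Upper semicontinuity follows from Lemma 2.1. ∎

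### B. Verification of Example 4.2

Write $g=(-y_1,-y_2,-y_3,2-y_4,y_4-N)$ and $x_+=\max\{x,0\}$. Put
$$
a=y_1-y_2+y_3,\qquad\zeta=\sqrt{a^2+y_4^2},\qquad\xi=a/\zeta .
$$

*The follower.* On $K$ we have $\zeta-y_4\ge0$, with equality exactly when $a=0$. Hence
$$
S(x)=\{(0,x_+,x_+)\}\times[2,N],\qquad\psi_p(x)=x/10,
$$
and $\mathcal S_p(0)=\{(\bar y,0)\}$ with $\bar y=(0,0,0,100)$. By Lemma 2.1 and $\psi_p^t\ge\psi_p$, all points of $\mathcal S_p^t(x)$ tend to $(\bar y,0)$ as $(x,t)\to0$. This gives (1.1).

Condition (R) holds at $0$. Indeed, $\nabla_yg\,d\le0$ forces $d_4=0$, and $f$ is strongly convex in the other three variables.

For fixed $y_4$ near $100$, the problem in $(y_1,y_2,y_3)$ is uniformly strongly convex with a uniformly Lipschitz gradient. Its solution is $(0,x_+,x_+)$. By [8, Theorem 2.3.3], the distance to this solution is at most a constant times the residual $\|\mathcal L\|+\|\min\{u,-g\}\|$. Through $\mathcal L$, the same residual bounds the errors in $u_1,u_2,u_3$. It also bounds $|u_4|$ and $|u_5|$, because those constraints are inactive. Thus, near $(0,\bar y,0)$,
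$$
d((y,u),\mathcal D(x))\le\kappa\big(\|\mathcal L\|+\|\min\{u,-g\}\|\big).
$$

*The origin is not C-stationary.* Consider one response with weight $\lambda$. Put $b=(\beta_1,\beta_2,\beta_3)$ and $e=(1,-1,1)$. The $y$-equation and (2.5) give
$$
\lambda(1,0,0)+b+\frac{e^\top b}{100}\,e=(\gamma_1,\gamma_2,\gamma_3),\qquad\gamma_ib_i\le0\quad(i=1,2,3).
$$
Taking the inner product with $b$ gives $\|b\|\le\lambda$. Since $W_0=-\sum_j(\beta_2^j+\beta_3^j)$, the case $\lambda=0$ proves $(A_2^m)$.

For $i=2,3$, multiplying the $i$th equation by $b_i$ gives $|b_i|\le|e^\top b|/100\le\sqrt3\,\lambda/100$. Summing over all responses yields $|W_0|\le2\sqrt3/100<1/10$. So the $x$-equation $1/10+W_0=0$ cannot hold.

*The relaxed problems.* The equation $\mathcal L=0$ reads
$$
u_1=y_1+\xi,\qquad u_2=y_2-x-\xi,\qquad u_3=y_3-x+\xi,\qquad u_5-u_4=1-\sqrt{1-\xi^2}.
$$
The last equation gives $u_5\ge\xi^2/2$. Hence $\xi^2(N-y_4)\le2t$ on $\mathcal D^t(x)$.

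At $x=0$, the point $y=(\sqrt t,\sqrt t,0,100)$ with $u=(\sqrt t,\sqrt t,0,0,0)$ is feasible. So $\psi_p^t(0)\ge\sqrt t$. Also, $\psi_p^t(10\sqrt t)\ge\psi_p(10\sqrt t)=\sqrt t$.

Now let $x=3\sqrt t$ and $(y,u)\in\mathcal S_p^t(x)$. Since $y\to\bar y$, for small $t$ we have $\zeta\le101$ and $|\xi|\le0.0011\sqrt t$. Then $y_2\ge x+\xi\ge2.5\sqrt t$, so $u_2\le0.4\sqrt t$. Therefore
$$
y_1=\xi\zeta+2\xi+u_2-u_3\le0.52\sqrt t,\qquad\psi_p^t(3\sqrt t)\le0.82\sqrt t .
$$
By Theorem 3.1, $\psi_p^t$ is continuous near $0$. It thus has a local minimizer in $(0,10\sqrt t)$.

Finally, fix a small $\epsilon>0$ and maximize $\psi_p^t$ over $[-\epsilon,3\sqrt t]$. The maximum is at least $\sqrt t$, whereas $\psi_p^t(-\epsilon)\to-\epsilon/10$. So the maximizers are interior for small $t$, and they tend to $0$ by upper semicontinuity.

Together with a worst response, each maximizer locally maximizes $F$ over $\{(x,y,u)\mid(y,u)\in\mathcal D^t(x)\}$. MFCQ holds there by the proof of Theorem 3.1. The resulting KKT conditions are exactly $0$-stationarity with one response. ∎

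## References

1. I. Benchouk, L. Jolaoso, K. Nachi, A. Zemkoho, Scholtes relaxation method for pessimistic bilevel optimization. *Set-Valued Var. Anal.* 33 (2025); arXiv:2110.13755.
2. I. Benchouk, L. Jolaoso, K. Nachi, A. Zemkoho, Relaxation methods for pessimistic bilevel optimization. *Set-Valued Var. Anal.* 34 (2026); arXiv:2412.11416.
3. R. Andreani, G. Haeser, L. D. Secchin, P. J. S. Silva, New sequential optimality conditions for mathematical programs with complementarity constraints and algorithmic consequences. *SIAM J. Optim.* 29 (2019).
4. Q. Cao, B. Zeng, S. Zeng, J. Zhang, Single-loop gradient algorithms for pessimistic bilevel optimization problems. arXiv:2609.11183 (2026).
5. F. H. Clarke, *Optimization and Nonsmooth Analysis*. Wiley (1983).
6. S. Dempe, B. S. Mordukhovich, A. B. Zemkoho, Necessary optimality conditions in pessimistic bilevel programming. *Optimization* 63 (2014).
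7. A. L. Dontchev, R. T. Rockafellar, Characterizations of strong regularity for variational inequalities over polyhedral convex sets. *SIAM J. Optim.* 6 (1996).
8. F. Facchinei, J.-S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems*. Springer (2003).
9. J. Gauvin, F. Dubeau, Differential properties of the marginal function in mathematical programming. *Math. Program. Study* 19 (1982).
10. A. J. Hoffman, On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards* 49 (1952).
11. T. Hoheisel, C. Kanzow, A. Schwartz, Theoretical and numerical comparison of relaxation methods for mathematical programs with complementarity constraints. *Math. Program.* 137 (2013).
12. A. D. Ioffe, J. V. Outrata, On metric and calmness qualification conditions in subdifferential calculus. *Set-Valued Anal.* 16 (2008).
13. M. B. Lignola, J. Morgan, Inner regularizations and viscosity solutions for pessimistic bilevel optimization problems. *J. Optim. Theory Appl.* 173 (2017).
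14. J. Parra, D. Salas, Applicability of the MPCC approach to Zeng reformulations of nonlinear pessimistic bilevel programming. arXiv:2611.27717 (2026).
15. D. Ralph, S. Dempe, Directional derivatives of the solution of a parametric nonlinear program. *Math. Program.* 70 (1995).
16. D. Ralph, S. J. Wright, Some properties of regularization and penalization schemes for MPECs. *Optim. Methods Softw.* 19 (2004).
17. S. M. Robinson, Stability theory for systems of inequalities, Part II: differentiable nonlinear systems. *SIAM J. Numer. Anal.* 13 (1976).
18. R. T. Rockafellar, R. J.-B. Wets, *Variational Analysis*. Springer (1998).
19. S. Scholtes, Convergence properties of a regularization scheme for mathematical programs with complementarity constraints. *SIAM J. Optim.* 11 (2001).
20. O. Stein, A. Zemkoho, A true single-level reformulation for pessimistic bilevel optimization. arXiv:2609.38014 (2026).
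21. Z. Yang, R. Jiang, M.-C. Yue, Clarke stationarity for optimistic and pessimistic bilevel optimization with nonunique lower solutions. arXiv:2612.13051 (2026).
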